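# A Short Convergence Proof for the Regularized Euclidean Residual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorems of Bellavia, Cartis, Gould, Morini and Toint (2010) for the Regularized Euclidean Residual method, applied to a continuously differentiable residual. As in that paper, the gradients tend to zero if the steps achieve the Cauchy decrease and the Jacobian is bounded along the trial steps and uniformly continuous on the iterates. Convergence is quadratic if some limit point is a root with a full-rank Jacobian, the steps are accurate enough, and the Jacobian satisfies a Lipschitz condition along them. Both results come from one lemma on the length of the path of iterates. A single local argument covers over- and underdetermined problems and both factorization and Krylov steps, and two hypotheses of the original local theory are removed.

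**Keywords:** Nonlinear least-squares, quadratic regularisation, global convergence, quadratic convergence.

## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, with Jacobian $J$. A point is *critical* for the problem

$$\min_{x\in\mathbb{R}^n}\ \tfrac12\|F(x)\|^2 \tag{1.1}$$

if the gradient $g(x)=J(x)^TF(x)$ vanishes there. Nesterov (2007) suggested reducing $\|F\|$ by means of a model which adds a quadratic term to the norm of the linearized residual. Bellavia, Cartis, Gould, Morini and Toint (2010) developed this idea into the Regularized Euclidean Residual (RER) algorithm, in which the model is minimized only approximately. Their main theorem (Theorem 3.8) states that the gradients converge to zero when $J$ is bounded along the trial steps and uniformly continuous on the iterates. Four further theorems give a quadratic rate near a full-rank root, for accurate steps and under Lipschitz conditions.

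Their proof of the main theorem rests on five lemmas and two preliminary theorems. It treats finitely and infinitely many successful iterations separately, and then examines the failures that precede a success. The local theory makes a fresh start. It uses the secular equation and singular-value expansions, and it is divided according to the shape of $J$ and to the way the step is computed.

Other analyses of such methods work in different settings. The frameworks of Toint (2013) and of Grapiglia, Yuan and Yuan (2015) postulate a model error at most quadratic in the step, which continuity of $J$ does not provide. The short trust-region proofs in Nocedal and Wright (2006, §4.2) and Rieussec and Bastin (2026) assume a Lipschitz gradient. Bellavia and Morini (2015) study the local rate of the RER method under an error bound in place of full rank, a setting not considered here.

The proof below rests on two observations. The first is that the predicted decrease dominates the length of a short step in two seemingly opposite situations: where the gradient is bounded away from zero, and near a full-rank root. One lemma therefore gives the global theorem, and also the convergence of the iterates, the bound on the regularisation parameter and the eventual acceptance of all steps. The second is that, near such a root, $\|F(y)\|$ is at most a multiple of $\|J(x)^TF(y)\|$ even when $x\ne y$. With $x$ the current iterate and $y$ the next one, the quadratic rate can be read off from the normal equations, whatever the shape of $J$.

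Several ingredients are borrowed. Bounding the distance travelled while the gradient is large goes back to Thomas (1975), Moré (1983) and Shultz, Schnabel and Byrd (1985), and is also used by Bellavia et al. (2010). Trapping the iterates by a bound on their path length is Łojasiewicz's argument, as adapted to algorithms by Absil, Mahony and Andrews (2005); see also Rebjock and Boumal (2023). The quadratic majorant in Lemma 3.1 is Nesterov's (see Yudin and Gasnikov, 2021). Estimating the gradient at the new iterate is a known device for Levenberg-Marquardt methods (Fischer, 2002, Behling, Gonçalves and Santos, 2019). The contribution of this paper is to combine them, through the two observations above, so that the case distinctions disappear.

Section 2 recalls the algorithm, and Section 3 contains the whole proof of the main theorem. Section 4 deals with more accurate steps and the rate of convergence, and Section 5 compares the results with the original ones.

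Norms are Euclidean, and we write $F_k$, $J_k$, $g_k$ for $F(x_k)$, $J(x_k)$, $g(x_k)$. Constants implied by $O(\cdot)$ do not depend on $k$. Results of Bellavia et al. (2010) are numbered as in their preprint of 8 October 2009, and none of them is used in our proofs.

## 2 The method

Given $\sigma_k>0$ and $\mu_k\ge0$, the model of $\|F(x_k+p)\|$ is

$$m_k(p)=\phi_k(p)+\sigma_k\|p\|^2,\qquad \phi_k(p)=\sqrt{\|F_k+J_kp\|^2+\mu_k\|p\|^2}. \tag{2.1}$$

> **Algorithm 2.1: The RER algorithm (Bellavia et al., 2010)**
>
> Choose $x_0$, $\sigma_0>0$, $\mu_0\ge0$, $0<\eta_1<\eta_2<1$, $1<\gamma_1\le\gamma_2$ and $\gamma_3>0$. For $k=0,1,\ldots$, while $g_k\neq0$:
>
> **Step 1:** Find $p_k$ satisfying the Cauchy condition
> $$m_k(p_k)\le m_k(-\alpha g_k)\quad\text{for all }\alpha\ge0. \tag{2.2}$$
>
> **Step 2:** Let $\Delta_k=\|F_k\|-m_k(p_k)$ and $\rho_k=\big(\|F_k\|-\|F(x_k+p_k)\|\big)/\Delta_k$.
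>
> **Step 3:** If $\rho_k\ge\eta_1$, let $x_{k+1}=x_k+p_k$ and $\mu_{k+1}=\min(\mu_k,\gamma_3\|F_{k+1}\|)$. Otherwise keep $x_{k+1}=x_k$ and $\mu_{k+1}=\mu_k$.
>
> **Step 4:** Choose
> $$\sigma_{k+1}\in\begin{cases}(0,\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, and *very successful* if $\rho_k\ge\eta_2$. Stopping tolerances are omitted because the results are asymptotic. A finite run ends at a critical point, so we assume from now on that $g_k\ne0$, and hence $F_k\neq0$, for all $k$.

Lemma 3.1 will show that $\Delta_k>0$. The algorithm is thus well defined, $p_k\ne0$, and $\{\|F_k\|\}$ is non-increasing, with a limit $r_\infty\ge0$. We shall also need the linearization error $e_k=F(x_k+p_k)-F_k-J_kp_k$. Integrating $J$ along the step shows that

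$$\|e_k\|\le\|p_k\|\max_{0\le s\le1}\|J(x_k+sp_k)-J_k\|. \tag{2.3}$$

## 3 Global Convergence Analysis

We begin by bounding the model from above and from below.

**Lemma 3.1** *For every $k$,*

$$\|g_k\|^2\le2\|F_k\|\big(\|J_k\|^2+\mu_0+2\sigma_k\|F_k\|\big)\Delta_k \tag{3.1}$$

*and*

$$\sigma_k\|p_k\|\le\|J_k\|. \tag{3.2}$$

**Proof.** Let $r=\|F_k\|$ and $b=\|J_k\|^2+\mu_0+2\sigma_kr$. Since $\phi_k\le(\phi_k^2+r^2)/(2r)$ and $\mu_k\le\mu_0$,

$$m_k(p)\le r+\frac{2g_k^Tp+b\|p\|^2}{2r}.$$

Taking $p=-g_k/b$ and using (2.2) gives (3.1). In particular $\Delta_k>0$, so that $r>m_k(p_k)\ge r-\|J_k\|\|p_k\|+\sigma_k\|p_k\|^2$, which gives (3.2). □

Let $t_k=\min(1,\|p_k\|)$. We call a set $\mathcal K$ of iterations *steep* if

$$\|J_k\|=O(1)\quad\text{and}\quad t_k+\|F_k\|=O(\|g_k\|)\qquad\text{for }k\in\mathcal K. \tag{3.3}$$

Because $t_k+\|F_k\|\le1+\|F_0\|$, the second condition holds whenever $\|g_k\|$ is bounded away from zero on $\mathcal K$. Given $\mathcal K$, let $k^+$ be the first index $j\ge k$ outside $\mathcal K$, with $k^+=\infty$ if there is none. The distance travelled before leaving $\mathcal K$ is

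$$\ell_k=\sum_{k\le j<k^+}\|x_{j+1}-x_j\|.$$

The next lemma is the core of the paper.

**Lemma 3.2** *Let $\mathcal K$ be steep.*

*i) For large $k$ we have $\ell_k=O(\|F_k\|-r_\infty)$. In particular, $\ell_k\to0$.*

*ii) If $\mathcal K$ contains all large $k$, then $\{x_k\}$ converges to a critical point and $\{\sigma_k\}$ is bounded. Moreover, for some $\delta>0$, iteration $k$ is very successful whenever $k$ is large and $\|p_k\|\le\delta$.*

*iii) If $\mathcal K=\{k: x_k\in\mathcal N\}$, where $\mathcal N$ is a neighbourhood of a limit point $x^*$ of $\{x_k\}$, then $\mathcal K$ contains all large $k$.*

**Proof.** Multiply (3.1) by $t_k/\|g_k\|^2$ and use (3.2) and (3.3). This gives a constant $C$ such that

$$t_k\le\frac{2\|F_k\|}{\|g_k\|}\cdot\frac{(\|J_k\|^2+\mu_0)\,t_k+2\|J_k\|\|F_k\|}{\|g_k\|}\,\Delta_k\le C\Delta_k,\qquad k\in\mathcal K. \tag{3.4}$$

*i)* For every $k\in\mathcal K$,

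$$\eta_1\min(1,\|x_{k+1}-x_k\|)\le C\big(\|F_k\|-\|F_{k+1}\|\big),$$

by (3.4) if the step is accepted, and trivially if it is not. The right-hand side tends to zero, so the minimum equals $\|x_{k+1}-x_k\|$ for large $k\in\mathcal K$. Summation gives the claim.

*ii)* Now $k^+=\infty$ for large $k$, so by *i)* the path has finite length and $\{x_k\}$ has a limit $\bar x$. Since $\|F(x_k+p_k)\|\le m_k(p_k)+\|e_k\|$, the bounds (2.3) and (3.4) give

$$1-\rho_k\le\frac{\|e_k\|}{\Delta_k}\le C\max_{0\le s\le1}\|J(x_k+sp_k)-J_k\|\qquad\text{if }k\in\mathcal K\text{ and }\|p_k\|\le1.$$

Continuity of $J$ at $\bar x$ now provides $\delta$. By (3.2), for large $k$ the parameter $\sigma_k$ can increase only if it is below $\sup_j\|J_j\|/\delta$, and then at most by the factor $\gamma_2$. So $\{\sigma_k\}$ is bounded. As each failure multiplies $\sigma_k$ by at least $\gamma_1>1$, infinitely many iterations are successful. Along these, $\eta_1\Delta_k\le\|F_k\|-\|F_{k+1}\|\to0$, and (3.1) gives $g(\bar x)=0$.

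*iii)* Otherwise every $k^+$ is finite, and $\|x_{k^+}-x_k\|\le\ell_k\to0$. Then $x^*$ is a limit of points $x_{k^+}$ outside $\mathcal N$, which is impossible. □

The main theorem involves the following two assumptions of Bellavia et al. (2010).

**Assumption 3.1** *For some $\kappa_{\rm J}>0$, the bound $\|J(x)\|\le\kappa_{\rm J}$ holds on all the segments $[x_k,x_k+p_k]$.*

**Assumption 3.2** *If two subsequences $\{x_{k_i}\}$ and $\{x_{l_i}\}$ of the iterates satisfy $\|x_{k_i}-x_{l_i}\|\to0$, then $\|J_{k_i}-J_{l_i}\|\to0$.*

**Theorem 3.3** *Let $F$ be continuously differentiable, and let $\{x_k\}$ be generated by Algorithm 2.1.*

*i) If $\{J_k\}$ is bounded, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*ii) If Assumptions 3.1 and 3.2 hold, then $\lim_{k\to\infty}\|g_k\|=0$.*

*iii) Even without these assumptions, every limit point of $\{x_k\}$ is critical. If $m\le n$ and $J$ has full rank at one limit point, then $\|F_k\|\to0$ and every limit point is a root of $F$.*

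**Proof.** *i)* For any $\epsilon>0$, the set $\mathcal K=\{k:\|g_k\|\ge\epsilon\}$ is steep. By Lemma 3.2 *ii)*, it cannot contain all large $k$.

*ii)* For the same set $\mathcal K$, every $k^+$ is therefore finite, and $\|g_{k^+}\|<\epsilon$. Also $\|x_k-x_{k^+}\|\le\ell_k\to0$, and $\|F_k-F_{k^+}\|\le\kappa_{\rm J}\ell_k$ by Assumption 3.1. Hence

$$\|g_k\|\le\epsilon+\|g_k-g_{k^+}\|\le\epsilon+\kappa_{\rm J}^2\,\ell_k+\|F_0\|\,\|J_k-J_{k^+}\|. \tag{3.5}$$

The last term tends to zero by Assumption 3.2, because any subsequence of indices $k$ has a further subsequence along which $k^+$ increases strictly. Thus $\limsup_k\|g_k\|\le\epsilon$ for every $\epsilon>0$.

*iii)* Suppose that a limit point $x^*$ is not critical, and let $\mathcal N$ be a closed ball about $x^*$ containing no critical point. By compactness, $\{k:x_k\in\mathcal N\}$ is steep. Lemma 3.2 *iii)* and *ii)* then produce a critical point in $\mathcal N$, a contradiction. Finally, if $J(x^*)$ has rank $m$, then $J(x^*)^TF(x^*)=0$ forces $r_\infty=\|F(x^*)\|=0$. □

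Part *iii)* also covers a run with finitely many successful iterations, since its last iterate is then a limit point. Such a run must therefore stop at a critical point.

## 4 Beyond the Cauchy Point

### 4.1 Accurate trial steps

Write $B_k=J_k^TJ_k$. Bellavia et al. (2010) analyse two ways of improving on the Cauchy point, both subject to (2.2).

A *factorization step* solves

$$(B_k+\lambda_kI)p_k=-g_k,\qquad\mu_k<\lambda_k\le\mu_k+2\sigma_k\phi_k(p_k^*), \tag{4.1}$$

where $p_k^*$ minimizes $m_k$.

A *subspace step* minimizes $m_k$ over a Krylov space $\mathrm{span}\{g_k,B_kg_k,\ldots,B_k^jg_k\}$. The space is enlarged until $\|\nabla m_k(p_k)\|\le\omega_k$, for a tolerance $\omega_k=O(\|F_k\|^{1/2})$. We also allow $\phi_k(p_k)=0$, in which case the gradient does not exist.

We shall use only the following property of these steps.

**Assumption 4.1** *For all $k$, the step $p_k$ lies in $\mathrm{range}(J_k^T)$ and satisfies*

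$$\|J_k^T(F_k+J_kp_k)\|\le\omega_k\phi_k(p_k)+\big(\mu_k+2\sigma_k\|F_k\|\big)\|p_k\|, \tag{4.2}$$

*where $0\le\omega_k=O(\|F_k\|^{1/2})$.*

**Lemma 4.1** *Factorization steps and subspace steps satisfy Assumption 4.1.*

**Proof.** Both $\phi_k(p_k^*)$ and $\phi_k(p_k)$ are at most $m_k(0)=\|F_k\|$. For a factorization step, $J_k^T(F_k+J_kp_k)=-\lambda_kp_k$ with $\lambda_k>0$, which gives the range condition and (4.2) with $\omega_k=0$. For a subspace step, the Krylov space lies in $\mathrm{range}(J_k^T)$. If $\phi_k(p_k)=0$, the left-hand side of (4.2) vanishes. Otherwise (4.2) follows from the identity

$$J_k^T(F_k+J_kp_k)=\phi_k(p_k)\nabla m_k(p_k)-\big(\mu_k+2\sigma_k\phi_k(p_k)\big)p_k,$$

obtained by differentiating (2.1). □

### 4.2 Local Convergence Analysis

The rank hypothesis enters through the next lemma. Its proof uses Weyl's inequality: adding $E$ to a matrix changes each singular value by at most $\|E\|$.

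**Lemma 4.2** *Suppose that $F(x^*)=0$ and that $J(x^*)$ has rank $\min(m,n)$. Then there are a closed ball $\mathcal N$ about $x^*$ and a constant $\theta>0$ such that*

$$\|F(y)\|\le\theta\,\|J(x)^TF(y)\|\qquad\text{for all }x,y\in\mathcal N, \tag{4.3}$$

$$\|p_k\|\le\theta\,\|F_k\|\qquad\text{if }x_k\in\mathcal N\text{ and }p_k\in\mathrm{range}(J_k^T). \tag{4.4}$$

**Proof.** Let $4\varsigma>0$ be the smallest of the $\min(m,n)$ singular values of $J(x^*)$. Set $\theta=1/\varsigma$, and choose $\mathcal N$ so that $\|J(x)-J(x^*)\|\le\varsigma$ on $\mathcal N$. Any matrix $A$ within $\varsigma$ of $J(x^*)$ has all its singular values at least $3\varsigma$, so

$$\|A^Tw\|\ge3\varsigma\|w\|\ \text{ on }\mathrm{range}(A),\qquad\|Au\|\ge3\varsigma\|u\|\ \text{ on }\mathrm{range}(A^T).$$

First let $A$ be the mean of $J$ over the segment $[x^*,y]$. Then $F(y)=A(y-x^*)\in\mathrm{range}(A)$ and $\|A-J(x)\|\le2\varsigma$, so

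$$\|J(x)^TF(y)\|\ge\|A^TF(y)\|-2\varsigma\|F(y)\|\ge\varsigma\|F(y)\|.$$

Next let $A=J_k$. Then $3\varsigma\|p_k\|\le\|J_kp_k\|\le\|F_k\|+\phi_k(p_k)\le2\|F_k\|$. □

The quadratic rate requires the Lipschitz condition of Bellavia et al. (2010) along the trial steps.

**Assumption 4.2** *There are $\kappa_{\rm L},\kappa_{\rm S}>0$ such that $\|J(x)-J_k\|\le2\kappa_{\rm L}\|x-x_k\|$ for every $k$ and every $x\in[x_k,x_k+p_k]$ within distance $\kappa_{\rm S}$ of $x_k$.*

**Theorem 4.3** *Let $F$ be continuously differentiable and let Assumption 4.1 hold. Let $x^*$ be a limit point of $\{x_k\}$ at which $J$ has full rank and, if $m>n$, suppose that $F(x^*)=0$. Then all iterations are eventually very successful, and $\{x_k\}$ converges to $x^*$ Q-superlinearly. If Assumption 4.2 also holds, the convergence is Q-quadratic.*

**Proof.** By Theorem 3.3 *iii)*, $F(x^*)=0$ also when $m\le n$. Hence $r_\infty=0$. Take $\mathcal N$ and $\theta$ from Lemma 4.2. If $x_k\in\mathcal N$, then (4.4), and (4.3) with $x=y=x_k$, give

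$$\|p_k\|\le\theta\|F_k\|\le\theta^2\|g_k\|.$$

So $\{k:x_k\in\mathcal N\}$ is steep, and all three parts of Lemma 3.2 apply. They show that $x_k\to x^*$, that $\{\sigma_k\}$ is bounded and that, for large $k$,

$$\|x_k-x^*\|\le\ell_k=O(\|F_k\|). \tag{4.5}$$

Since $p_k\to0$, they also show that all iterations are eventually very successful.

For large $k$ we therefore have $F_{k+1}=F_k+J_kp_k+e_k$ and, by Step 3, $\mu_k\le\gamma_3\|F_k\|$. Apply (4.3) with $x=x_k$ and $y=x_{k+1}$, and then (4.2) and (4.4):

$$\theta^{-1}\|F_{k+1}\|\le\|J_k^TF_{k+1}\|\le\omega_k\phi_k(p_k)+O\big(\|e_k\|+\|F_k\|^2\big).$$

Here $\phi_k(p_k)\le\|F_{k+1}\|+\|e_k\|+\sqrt{\mu_k}\,\|p_k\|$ and $\omega_k\sqrt{\mu_k}\,\|p_k\|=O(\|F_k\|^2)$. As $\omega_k\to0$, the term $\omega_k\|F_{k+1}\|$ can be absorbed into the left-hand side. With (4.5), this gives

$$\|x_{k+1}-x^*\|=O(\|F_{k+1}\|)=O\big(\|e_k\|+\|F_k\|^2\big).$$

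By (2.3), $\|e_k\|=o(\|p_k\|)$, and $\|e_k\|=O(\|p_k\|^2)$ under Assumption 4.2. Both rates follow, because $\|p_k\|\le\theta\|F_k\|=O(\|x_k-x^*\|)$. □

## 5 Conclusions and perspectives

The eight convergence theorems of Bellavia et al. (2010) have been obtained from four lemmas, of which the main theorem needs only two. The correspondence is as follows.

| Bellavia et al. (2010) | Here | Hypotheses no longer needed |
|---|---|---|
| Theorem 3.6 | Theorem 3.3 *iii)* | Assumption 3.1 |
| Theorem 3.7 | Theorem 3.3 *i)* | |
| Theorem 3.8, limit of the gradients | Theorem 3.3 *ii)* | |
| Theorem 3.8, convergence to roots | Theorem 3.3 *iii)* | Assumptions 3.1 and 3.2 |
| Theorem 4.9 | Lemma 4.1 and Theorem 4.3 | $m\ge n$ |
| Theorems 4.10 and 4.13 | Lemma 4.1 and Theorem 4.3 | Assumption 3.1; Lipschitz continuity of $J$ on a neighbourhood of $x^*$ |
| Theorems 4.11 and 4.14 | Lemma 4.1 and Theorem 4.3 | Assumption 3.1 |

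Once $x^*$ is known to be a root, the proof of Theorem 4.3 uses the rank of $J(x^*)$ only through (4.3) and (4.4). It would be interesting to know whether the error-bound results of Bellavia and Morini (2015) can be reached as briefly, by verifying these two inequalities in their setting.
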